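# Learning Globally Useful Horn Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

A propositional theory can be bracketed by two Horn theories, which then settle many queries in linear time. Greiner and Schuurmans learn such a pair from observed queries and prove that its coverage is within ε of a *local* optimum. A local optimum, however, may answer no queries when a single clause would answer all of them. This paper gives a *global* guarantee. Our process, VoteComp, climbs to a pair whose coverage is, with high probability, within ε of that of every Horn approximation of size $K$. It runs in expected polynomial time with a SAT oracle. The weakening it returns uses new variables and has size $\tilde O(KL^2/\epsilon)$, where $L$ is the number of original variables. We also show that, unless the polynomial hierarchy collapses, *(i)* the oracle cannot be removed; *(ii)* the new variables cannot be removed, even with the oracle; and *(iii)* the size must in general grow by a factor of almost $L$, which we attain for Horn queries.

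## 1 Introduction

A system that must answer many queries from a fixed clausal theory Σ can afford to spend effort in advance. Selman and Kautz [SK91] spend it on computing a Horn *strengthening* $S$ and a Horn *weakening* $W$, with $S\models\Sigma\models W$. A query σ is then answered "yes" if $W\models\sigma$ and "no" if $S\not\models\sigma$. Otherwise it is left open.

Greiner and Schuurmans [GS92] rate such a pair by its *coverage*, the probability that it answers a random query. Their main theorem says that their algorithm AdComp improves coverage at every step, takes polynomial time per step, and stops where no single transformation gains more than ε. Three issues remain after that work and its successors.

**Issue 1: Local peaks.** In Extension 5 of [GS92], the weakening $\{\neg a\vee c,\ \neg b\vee c\}$ of the theory $\{\neg a\vee c,\ \neg b\vee c,\ a\vee b\}$ has no neighbors, so it is locally optimal. If the user always asks $c$, its coverage is 0, while that of $\{c\}$ is 1. The more general PALO algorithm [Gre96] also promises only local optimality.

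**Issue 2: The strongest weakening is too large a target.** Other algorithms aim at the strongest Horn weakening $w_s$, exactly [FP93, BKOT23] or approximately [BHO20]. Their bounds depend on the size of $w_s$, which can be exponential even when a few clauses serve nearly all queries. New vocabulary sometimes compresses $w_s$ [KS92], but cannot always do so unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ [SK96]. Likewise, the methods of [Bou98, CS00] find a weakest strengthening without regard to the queries.

**Issue 3: Two quantifiers.** A good small weakening is a set of clauses that covers many queries and holds in *all* models of Σ. Finding one is an ∃∀ problem, so a SAT solver does not obviously help. Indeed, we prove that the problem is $\Sigma_2^p$-hard even to approximate.

We show that a SAT solver does suffice once the weakening may introduce variables of its own. We know of no earlier compiler that competes with the best small Horn approximation of an arbitrary theory using polynomially many SAT calls. This conclusion is stronger than that of [GS92], but it uses more resources, and Theorem 2 says how far that is forced.

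Several ingredients are borrowed. Sampling consistent hypotheses with an NP oracle, and refuting their majority vote, is due to Bshouty et al. [BCG+96]. It was applied to $\Sigma_2^p$ minimization problems in [FIKU08, DU09]. The closest statistical result is that of Hanneke et al. [HKKT18], who compete with the best valid generative model by discarding outputs on which candidates do not agree, and who separate proper from improper learning in a query model. Their output is valid only with high probability over the points it generates. Ours must be sound on every query, must be a Horn theory, and must support chains of inference. Our lower bounds build on Umans's method [Uma99, TUZ07].

Section 2 presents the algorithm and the two theorems. Section 3 gives variants, including one that assumes no query distribution. The appendices contain the proofs.

## 2 The VoteComp Algorithm

VoteComp never tries to find a good small weakening. It samples small Horn theories that look useful, all of which may be unsound, and combines them by a vote that is sound.

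### 2.1 Our Approach

**Private variables.** Let $\mathcal X$ be the set of $L$ variables of Σ and the queries. An assignment is identified with the set $X\subseteq\mathcal X$ of its true variables. We write Horn clauses over $\mathcal X$ as $A\to y$, with $A\subseteq\mathcal X$ and $y\in\mathcal X\cup\{\bot\}$. No assignment contains ⊥.

As in [KS92], a Horn theory $H$ may also use *private* variables outside $\mathcal X$. Then $X\models H$ means that $X$ extends to a model of $H$. When we form unions, private variables are renamed apart.

The theory $H$ is a *weakening* if $X\models\Sigma$ implies $X\models H$, and a *strengthening* if the converse implication holds. The assignments satisfying $H$ are closed under intersection, and

$$X\not\models H\iff H\models X\to y\ \text{ for some } y\in(\mathcal X\cup\{\bot\})\setminus X.\tag{1}$$

To see the forward direction, take $y=\bot$ if $H$ together with the facts in $X$ is unsatisfiable. Otherwise their least model contains some $y\in\mathcal X\setminus X$. The reverse direction holds because $X$ falsifies $X\to y$.

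**Tractable inference.** As in [GS92], a query is a conjunction of formulas whose negations are Horn. Each conjunct is tested against $H$ in linear time [DG84], whether or not $H$ has private variables. The test $X\models H$ also takes linear time.

The *size* $\|H\|$ is the number of literal occurrences plus the number of clauses. A theory of $k$ clauses over $\mathcal X$, the measure used in [GS92], has size at most $k(L+1)$. We assume that the size parameter $K$ exceeds $L$.

**Coverage.** Queries are drawn independently from an unknown distribution $P$. Put $\mathrm D[H]=\Pr[H\models\sigma]$. The coverage of a strengthening $S$ and a weakening $W$ is

$$\mathrm C[S,W]=\mathrm D[W]+1-\mathrm D[S].$$

**Candidates.** A *candidate* is a Horn theory of size at most $K$ over $\mathcal X$ and $K$ fixed private variables. It need not be a weakening. We identify candidates with their encodings as padded strings of $K$ symbols. There are at most $2^B$ of them, where $B=\lceil K\log_2(2L+2K+2)\rceil$. Every Horn theory of size at most $K$ is a candidate after renaming.

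### 2.2 VoteComp's Behavior

The notation $\tilde O$ hides factors polylogarithmic in $K$, $1/\epsilon$ and $1/\delta$.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Given a SAT oracle,* VoteComp$(\Sigma,\epsilon,\delta,K)$ *produces Horn strengthenings $S_1,\dots,S_n$ and Horn weakenings $W_1,\dots,W_m$ of Σ such that, with probability at least $1-\delta$:*

1. *Every step is a strict improvement:*
$$\mathrm C[S_{i+1},W_j]>\mathrm C[S_i,W_j],\qquad \mathrm C[S_i,W_{j+1}]>\mathrm C[S_i,W_j].$$
2. *For every Horn strengthening $S$, of any size, and every Horn weakening $U$ with $\|U\|\le K$,*
$$\mathrm C[S_n,W_m]\ \ge\ \mathrm C[S,\,W_m\cup U]-\epsilon.$$
3. *$\|W_m\|=\tilde O(KL^2/\epsilon)$.*

*The entire run uses $\tilde O((K+\|\Sigma\|)/\epsilon^2)$ queries. Its expected time is polynomial in $\|\Sigma\|$, $K$, $1/\epsilon$, $\log(1/\delta)$ and the maximum query length.*

The theories produced are always sound; only their quality is subject to chance. Answering queries with them requires no oracle.

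An AdComp transformation either alters one clause of the strengthening, or adds one Horn implicate to the weakening and possibly deletes others. Part 2 covers all such moves. It also covers replacing the whole strengthening while adding any weakening of size $K$.

In particular, for all $S$ and $U$ as in Part 2, the output is globally near-optimal:

$$\mathrm C[S_n,W_m]\ \ge\ \mathrm C[S,U]-\epsilon.\tag{2}$$

Taking $S=S_n$ in Part 2 shows that it also nearly subsumes each small weakening:

$$\Pr[\,U\models\sigma\text{ and }W_m\not\models\sigma\,]\ \le\ \epsilon.\tag{3}$$

Figure 1 gives the algorithm. It uses the set of queries that a theory $U$ would add to the current weakening,

$$\mathrm{New}_j(U)=\{\sigma:\ W_j\cup U\models\sigma,\ W_j\not\models\sigma\}.$$

We write $\Delta_j(U)=P(\mathrm{New}_j(U))$, which equals $\mathrm D[W_j\cup U]-\mathrm D[W_j]$. The constants are

$$h=\Big\lceil\log_2\frac{16}{\epsilon}\Big\rceil,\quad J=\Big\lfloor\frac{32h}{\epsilon}\Big\rfloor+1,\quad \delta'=\frac{\delta}{6J},\quad \rho_i=\frac{2^{-i}}{L+1},\quad t_i=\frac{2^i\epsilon}{32h},$$

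$$n_0=\Big\lceil\frac{32}{\epsilon^2}\ln\frac{2^{\|\Sigma\|+2}}{\delta}\Big\rceil,\quad n_1=\Big\lceil\frac{24}{\epsilon}\ln\frac{2^B}{\delta'}\Big\rceil,\quad n_2=\Big\lceil\frac{96h}{\epsilon}\ln\frac{h}{\delta'}\Big\rceil .$$

> **Algorithm VoteComp**$(\Sigma,\epsilon,\delta,K)$
>
> *Strengthening.* Choose any $S_1\in\mathcal S$ (Subsection 2.4). Draw $n_0$ queries, and find $\hat S\in\mathcal S$ minimizing the sample estimate $\hat{\mathrm D}$ of $\mathrm D$. If $\hat{\mathrm D}[S_1]-\hat{\mathrm D}[\hat S]>\epsilon/4$, set $S_2\leftarrow\hat S$.
>
> *Weakening.* Set $W_1\leftarrow\{\}$. For $j=1,\dots,J$:
>
> (a) Draw $n_1$ fresh queries. For a candidate $U$, define $w(U)=1$ if at least an $\epsilon/4$ fraction of them lie in $\mathrm{New}_j(U)$, and $w(U)=0$ otherwise.
>
> (b) Set $V_1,\dots,V_h\leftarrow$ Vote$(w;\rho_1,\dots,\rho_h)$, with $Z=2^B$.
>
> (c) Draw $n_2$ fresh queries. If, for some $i$, at least a $t_i$ fraction of them lie in $\mathrm{New}_j(V_i)$, set $W_{j+1}\leftarrow W_j\cup V_i$ for one such $i$. Otherwise leave the loop.
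>
> Return the last strengthening and the last weakening.

*Figure 1: The VoteComp algorithm. The function $w$ is evaluated on demand and is never tabulated.*

### 2.3 Statistical Foundations

Let $\hat p$ be the frequency of an event of probability $p$ in $n$ independent trials. Hoeffding's inequality bounds the probability of a deviation of β in a given direction by $e^{-2n\beta^2}$. The multiplicative Chernoff bounds give, for $t>0$,

$$\Pr[\hat p<t]\le e^{-nt/6}\ \text{ if }p\ge2t,\qquad \Pr[\hat p\ge t]\le e^{-nt/6}\ \text{ if }p\le t/2.\tag{4}$$

We also sample candidates. Bellare, Goldreich and Petrank [BGP00], sharpening [JVV86], prove that for every NP relation, an exactly uniform witness of any instance that has one can be generated in expected polynomial time with an NP oracle.

Let $w$ be a polynomial-time computable, nonnegative integer weight on candidates, not identically zero. Taking as witnesses the pairs $(U,k)$ with $1\le k\le w(U)$ lets us draw $U$ with probability proportional to $w(U)$.

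### 2.4 Finding a Near-Optimal Horn Strengthening

This half is routine. Let $\mathcal S$ consist of the theories obtained from Σ by keeping exactly one positive literal in each non-Horn clause. These are strengthenings, and $|\mathcal S|\le2^{\|\Sigma\|}$.

Every Horn strengthening $S$ entails a member of $\mathcal S$ [SK91], and this remains true with private variables. Suppose $S\models A\to a_1\vee\dots\vee a_k$. Then $S$ together with the facts in $A$ either is unsatisfiable or has a least model containing some $a_i$. In both cases $S\models A\to a_i$ for some $i$.

It therefore suffices to minimize $\mathrm D$ over $\mathcal S$. Binary search with the oracle finds the minimizer of $\hat{\mathrm D}$.

### 2.5 Finding a Near-Optimal Horn Weakening

The first step is to express a majority vote among Horn theories as a Horn theory.

**Lemma 1.** *From Horn theories $G_1,\dots,G_r$, with $r\ge2$, one can build in polynomial time a Horn theory $V=\mathrm{Maj}(G_1,\dots,G_r)$ of size $O(\sum_k\|G_k\|+Lr\log^2r)$ such that:*

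*(a) $V$ entails every Horn clause over $\mathcal X$ that is entailed by at least $r/2$ of the $G_k$;*

*(b) every assignment that satisfies more than $r/2$ of the $G_k$ satisfies $V$.*

**Example.** Let Σ say that $c$ holds whenever at least half of $a_1,\dots,a_r$ hold, where $r\ge3$. None of the theories $G_k=\{a_k\to c\}$ is a weakening. Yet their majority, as constructed in Appendix A, is equivalent to Σ. Writing it without private variables takes exponentially many clauses. □

The procedure Vote, in Figure 2, takes a weight function $w$ of total weight at most $Z$, thresholds $\rho_1,\dots,\rho_h\in(0,1]$, and a failure probability δ′. It sets

$$g_i=\lceil2/\rho_i\rceil,\qquad g=\max_i g_i,\qquad R=\lfloor4g\ln Z\rfloor+2,\qquad r=\Big\lceil8\ln\frac{(L+2)2^LhR}{\delta'}\Big\rceil .$$

> **Algorithm Vote**$(w;\rho_1,\dots,\rho_h)$
>
> Repeat $R$ times:
>
> 1. If $w$ is identically zero, return $h$ empty theories. Otherwise let μ be $w$ normalized to a distribution.
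> 2. For each $i$, form $r$ groups, each the union of $g_i$ independent draws from μ. Let $V_i$ be the majority of these groups.
> 3. Ask the oracle for a model $M$ of Σ that fails some $V_i$. If there is none, return $V_1,\dots,V_h$.
> 4. Store $M$, and redefine $w(U)=0$ for every $U$ with $M\not\models U$.
>
> Return $h$ empty theories.

*Figure 2: The Vote procedure.*

**Lemma 2.** Vote *always returns weakenings, with $\|V_i\|=O(rK/\rho_i+Lr\log^2r)$, and never changes the weight of a candidate that is a weakening. With probability at least $1-\delta'$, either the final $w$ is identically zero, or each $V_i$ entails every Horn clause γ over $\mathcal X$ with $\mu\{U:U\models\gamma\}\ge\rho_i$. Here μ is the final $w$, normalized.*

A low threshold captures more queries but produces a larger theory. VoteComp tries $h$ thresholds, and accepts $V_i$ only if its observed gain is in proportion to its size bound. Since all gains sum to at most 1, the final weakening stays small.

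### 2.6 Efficiency

VoteComp uses an oracle, private variables, and more than $K$ space. The next theorem considers each in turn.

A *compiler* is a randomized algorithm that receives Σ, $K$, ε and sample queries, and runs in expected polynomial time. It *achieves* a property if, on every input and for every query distribution, it returns a Horn approximation with that property with probability at least $2/3$.

**Theorem 2.** *The following hold even if every query is a single Horn clause and the competitors $U$ have no private variables.*

1. *If a compiler without an oracle achieves (2) for $\epsilon=1/2$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *If a compiler with a SAT oracle achieves (2) for $\epsilon=1/2$, using a weakening of any size but without private variables, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*
3. *Fix $\eta\in(0,1)$ and integers $a\ge1$ and $b\ge0$. Let $K=2L^a$ and $\epsilon=L^{-b}/4$. If a compiler with a SAT oracle achieves (3) with a weakening of size at most $KL^{1-\eta}/\epsilon$, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. For $b=0$, the same holds with (2) in place of (3).*

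Each conclusion collapses the polynomial hierarchy. Parts 1 and 2 hold even when $K\ge\|\Sigma\|$, the regime of [GS92]. Part 3 uses theories larger than $K$. It therefore concerns size bounds that, like ours, do not depend on $\|\Sigma\|$.

## 3 Extensions

**Extension 1. Starting from AdComp.** The proof of Theorem 1 works for any initial $S_1\in\mathcal S$ and any initial weakening $W_1$, with $\|W_1\|$ added to the size bound. One can thus run AdComp first, obtain its guarantee without an oracle, and let VoteComp continue from its local peak.

**Extension 2. Horn queries.** For Horn queries one factor of $L$ can be saved.

**Proposition 3.** *If every query is a conjunction of Horn clauses, a variant of* VoteComp *satisfies Theorem 1 with Part 2 replaced by (2) and (3), and with $\|W_m\|=\tilde O(KL/\epsilon)$.*

By Theorem 2, this size is optimal for (3), simultaneously in $K$, $L$ and ε, up to a factor $L^\eta$.

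**Extension 3. No query distribution.** The analysis in [GS92] requires a stationary distribution. For weakenings this assumption can be dropped. Say that a weakening *misses* σ if Σ entails σ and the weakening does not.

**Proposition 4.** *Let $\epsilon\le1/4$. Given a SAT oracle and any $T$ queries, presented one at a time by an adaptive adversary, one can maintain a weakening of size $\tilde O(KL^2/\epsilon)$ in expected polynomial time such that, with probability at least $1-\delta$,*

$$\text{number of misses}\ \le\ (1+3\epsilon)\,(\mathrm{OPT}+B).$$

*Here $\mathrm{OPT}$ is the least number of misses of any fixed Horn weakening of size at most $K$, and $\tilde O$ also hides factors polylogarithmic in $T$.*

**Extension 4. Inventing vocabulary.** Greiner and Schuurmans suggest adding transformations that introduce new terms, as in [KS92]. Voting finds a nearly best vocabulary automatically.

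**Proposition 5.** *Suppose that $w_s$ is equivalent to some Horn theory of size at most $K$ with private variables. Given Σ, $K$ and a SAT oracle, one can find, with probability at least $1-\delta$ and in expected polynomial time, a Horn theory of size $\tilde O(KL)$ equivalent to $w_s$.*

By contrast, the bound in [FP93] depends on the size of $w_s$ without private variables, which can be exponentially larger.

**Future work.** For general queries, a factor of about $L$ separates Theorems 1 and 2. We also do not know how much growth in size is needed when $K\ge\|\Sigma\|$. Finally, the algorithm has not been implemented, and the practical cost of its oracle calls is unknown.

## 4 Conclusion

The main theorem of [GS92] compares the learned approximation with its immediate neighbors. Theorem 1 compares it with every Horn approximation of size $K$, while keeping soundness, strict improvement at each step, and tractable inference. Selecting a good small weakening is hard for the second level of the polynomial hierarchy. A vote among possibly unsound candidates covers almost as many queries, and a SAT oracle is enough to find one.

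## A Proof of Theorem 1

**Proof of Lemma 1.** For each $k$, make a copy of $G_k$ in which every $x\in\mathcal X$ is replaced by a private variable $x^{(k)}$. Give each clause of this copy that has no positive literal the private head $\bot^{(k)}$. For all $x\in\mathcal X$, add the clauses $x\to x^{(k)}$ and $\bot^{(k)}\to x^{(k)}$.

For each $y\in\mathcal X\cup\{\bot\}$, take a monotone circuit that tests whether at least $r/2$ of $y^{(1)},\dots,y^{(r)}$ are true. A sorting network gives one with $O(r\log^2r)$ gates [Bat68]. Give each gate a private variable, and write an AND gate as one definite clause and an OR gate as two. Finally, add the *output clause* $o_y\to y$, where $o_y$ is the circuit's output. The size is as claimed.

Fix an assignment $X$. All clauses other than the output clauses are definite and have private heads, so $X$ has a least extension satisfying them. In that extension, $y^{(k)}$ is true exactly when $G_k\models X\to y$. Private variables occur only negatively in the output clauses, so $X\models V$ exactly when this least extension satisfies them too. Hence

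$$X\models V\iff\text{for each }y\notin X,\text{ fewer than }r/2\text{ of the }G_k\text{ entail }X\to y .$$

For (a), suppose that $X$ falsifies $A\to y$. Then $y\notin X$, and every $G_k$ that entails $A\to y$ also entails $X\to y$. So $X\not\models V$. For (b), a theory satisfied by $X$ entails no clause $X\to y$ with $y\notin X$. □

**Proof of Lemma 2.** Step 3 verifies soundness, and empty theories are sound. This step is an NP search, because $M\models V_i$ is decidable in polynomial time. Step 4 cannot affect a weakening, since $M\models\Sigma$. The size bound follows from Lemma 1.

Consider one round, conditioned on the past, and fix $i$.

- Let γ be a Horn clause with $\mu\{U:U\models\gamma\}\ge\rho_i$. Each group fails to entail γ with probability at most $(1-\rho_i)^{g_i}\le e^{-2}<1/4$. By Hoeffding's inequality and Lemma 1(a), $V_i\models\gamma$ except with probability $e^{-r/8}$.
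- Let $X$ be an assignment with $\mu\{U:X\not\models U\}\le1/(4g)$. It fails each group with probability at most $1/4$. By Hoeffding's inequality and Lemma 1(b), $X\models V_i$ except with probability $e^{-r/8}$.

There are at most $(L+1)2^L$ Horn clauses, $2^L$ assignments, $h$ indices and $R$ rounds. By the choice of $r$, with probability at least $1-\delta'$ no exception ever occurs.

In that case, every model found in Step 3 removes more than a $1/(4g)$ fraction of the weight. After $R-1$ removals the total weight would be at most $Ze^{-(R-1)/(4g)}<1$, and hence zero. So Vote returns in Step 1 or Step 3. If it returns in Step 3, the first item above gives the claim. □

The next lemma lets us pass from Horn clauses to arbitrary queries.

**Lemma 3.** *Let $p>0$, and suppose that $V$ entails every Horn clause γ over $\mathcal X$ with $\mu\{U:U\models\gamma\}\ge p/(L+1)$. Then every $X\models V$ satisfies $\mu\{U:X\not\models U\}<p$.*

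**Proof.** By (1), each $U$ that $X$ fails entails one of the at most $L+1$ clauses $X\to y$ with $y\notin X$. Since $X\models V$, the theory $V$ entails none of them. So each is entailed with μ-probability below $p/(L+1)$. Summing over $y$ gives the claim. □

**Proof of Theorem 1.**

*The strengthening.* By Hoeffding's inequality and the choice of $n_0$, with probability at least $1-\delta/2$ we have $|\hat{\mathrm D}[S]-\mathrm D[S]|\le\epsilon/8$ for all $S\in\mathcal S$.

If the algorithm moves to $\hat S$, then $\mathrm D[\hat S]<\mathrm D[S_1]$. Whether or not it moves, $\hat{\mathrm D}[S_n]\le\hat{\mathrm D}[\hat S]+\epsilon/4$. By Subsection 2.4, it follows that

$$\mathrm D[S_n]\le\mathrm D[S]+\epsilon/2\quad\text{for every Horn strengthening }S.\tag{5}$$

*Three events.* In iteration $j$, each of the following fails with probability at most δ′, conditioned on everything before the corresponding step.

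- **(E1)** In step (a), every candidate with $\Delta_j(U)\ge\epsilon/2$ receives weight 1, and every candidate with $\Delta_j(U)\le\epsilon/8$ receives weight 0.
- **(E2)** In step (b), the conclusion of Lemma 2 holds.
- **(E3)** In step (c), $V_i$ passes its test if $\Delta_j(V_i)\ge2t_i$, and fails it if $\Delta_j(V_i)\le t_i/2$.

For (E1), apply (4) with $t=\epsilon/4$ to the at most $2^B$ candidates. For (E3), apply (4) to the $h$ theories $V_i$, using $t_i\ge\epsilon/(16h)$. The total failure probability is at most $3J\delta'=\delta/2$. Assume from now on that no failure occurs.

*Improvement and size.* Suppose that iteration $j$ accepts the index $i_j$. By (E3),

$$\mathrm D[W_{j+1}]-\mathrm D[W_j]>\frac{t_{i_j}}2=\frac{2^{i_j}\epsilon}{64h}.$$

This completes Part 1. The gains sum to at most 1, so

$$\sum_j2^{i_j}\le64h/\epsilon.\tag{6}$$

Each $i_j\ge1$, so at most $J-1$ iterations accept. The loop therefore ends at an iteration $m$ in which every test in step (c) fails. By Lemma 2 and (6),

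$$\|W_m\|=\sum_jO\big(rKL\,2^{i_j}+Lr\log^2r\big)=O\big((K+\log^2r)\,Lrh/\epsilon\big).$$

Since $r=O(L+\log(K/(\epsilon\delta)))$, Part 3 follows.

*Optimality.* We claim that

$$\Delta_m(U^*)<\epsilon/2\quad\text{for every Horn weakening }U^*\text{ with }\|U^*\|\le K.\tag{7}$$

Suppose that $U^*$ violates (7). By (E1) it receives weight 1 in iteration $m$, and by Lemma 2 it keeps that weight. So Vote ends with a distribution μ. By (E1), every $U$ in the support of μ has $\Delta_m(U)>\epsilon/8$. Define

$$q(\sigma)=\mu\{U:\sigma\in\mathrm{New}_m(U)\}.$$

Exchanging the two expectations gives $\mathrm E[q(\sigma)]>\epsilon/8$.

Every $q\in[0,1]$ satisfies

$$q\le2^{-h}+\sum_{i=1}^h2^{-i}\,\mathbf 1[q\ge2^{-i}].$$

As $2^{-h}\le\epsilon/16$, there is an index $i$ with $2^{-i}\Pr[q(\sigma)\ge2^{-i}]\ge\epsilon/(16h)$. That is,

$$\Pr[q(\sigma)\ge2^{-i}]\ge2t_i.$$

Take any σ with $q(\sigma)\ge2^{-i}$. Since $q(\sigma)>0$, we have $W_m\not\models\sigma$. Suppose that some $X$ satisfied $W_m\cup V_i$ and falsified σ. Then $X$ would fail every $U$ with $W_m\cup U\models\sigma$, and these have μ-measure at least $2^{-i}$. This contradicts (E2) and Lemma 3. Hence $\sigma\in\mathrm{New}_m(V_i)$.

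It follows that $\Delta_m(V_i)\ge2t_i$. By (E3), $V_i$ passes its test in iteration $m$, a contradiction. This proves (7). Adding (5) and (7) gives Part 2.

*Resources.* The number of queries is at most $n_0+J(n_1+n_2)=\tilde O((K+\|\Sigma\|)/\epsilon^2)$. The quantities $J$, $R$, $h$, $r$ and $g$ are polynomially bounded. Each weight is computed in polynomial time from $W_j$, the sampled queries and the stored models. So Subsection 2.3 implements every draw in expected polynomial time. □

## B Proof of Theorem 2

In each reduction we stop the compiler at twenty times its expected time bound. It still succeeds with probability above $0.6$. In Parts 1 and 2 we take $K=\|\Sigma\|+L+1$.

**Part 1.** Given any Σ, let the only query be a variable $y$ that does not occur in Σ. If Σ is satisfiable, no weakening entails $y$. If Σ is unsatisfiable, then $\{y\}$ is a weakening and every strengthening entails $y$. In that case (2) forces the returned weakening to entail $y$. The compiler therefore decides satisfiability with bounded error. □

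The other parts start from the following $\Sigma_2^p$-complete problem: given a formula $\varphi(u,v)$, is there a $u$ for which $\varphi(u,\cdot)$ is unsatisfiable? The next lemma is a version of the gap constructions of [Uma99, TUZ07]. We prove it because we must count every variable of the resulting theory.

**Lemma 4.** *Fix $\alpha\in(0,1)$. From any sufficiently long φ one can compute in polynomial time an integer $\ell\ge|\varphi|$ and a clausal theory $\Sigma_\varphi$ with at most $\ell^{1+\alpha}$ variables, including a distinguished set $I=\{x_1,\dots,x_N\}$, such that:*

- *for a yes-instance, $\Sigma_\varphi\models A\to\bot$ for some $A\subseteq I$ with $|A|\le\ell^\alpha$;*
- *for a no-instance, every $X\subseteq I$ with $|X|\le\ell$ equals $M\cap I$ for some model $M$ of $\Sigma_\varphi$.*

**Proof.** We use the expanders of Guruswami, Umans and Vadhan [GUV09]. For every constant $\beta>0$ and all $2\le K_0\le N_0$, they give a bipartite graph with the following properties. It has $N_0$ left vertices, left degree $\lambda=O((\log N_0\log K_0)^{1+1/\beta})$, and at most $\lambda^2K_0^{1+\beta}$ right vertices. Every set of $s\le K_0$ left vertices has at least $\lambda s/2$ neighbors. The $i$-th neighbor of a vertex is computable in time polynomial in $\log N_0$.

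Let $k=|\varphi|$, and pad $u$ to $k$ bits. Let $\ell=k^d$, for a constant $d$ chosen below. Apply the expander theorem with $\beta=\alpha/2$, $N_0=2^{k+1}$ and $K_0=2\ell+1$. Let $I$ be the set of right vertices. Regard each binary string $p$ of length at most $k$ as a left vertex, with neighborhood $\Gamma(p)\subseteq I$.

The theory $\Sigma_\varphi$ describes a table of $4\ell+1$ rows. Each row holds a string $p$ of length at most $k$, and the first row holds the empty string. Each row also holds one of three justifications:

1. a neighbor of $p$ whose variable is false;
2. if $|p|=k$, an assignment $v$ with $\varphi(p,v)$ true;
3. if $|p|<k$, pointers to rows holding $p0$ and $p1$.

The contents of a row, together with a circuit that checks their format and computes the neighbor's address, $\varphi(p,v)$, $p0$ and $p1$, take $k^{O(1)}$ variables. Looking up an address needs no further variables. For each possible address, we write clauses saying that, if this address is used, the variable or string found there has the required value.

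The total number of variables is thus at most $\ell^{1+\alpha/2}k^{c}$, and $(k+1)\lambda\le k^c$, where $c$ does not depend on $d$. Choose $d\ge2c/\alpha$.

For a yes-instance with witness $u$, let $A$ be the union of $\Gamma(p)$ over the prefixes $p$ of $u$. Then $|A|\le(k+1)\lambda\le\ell^\alpha$. In a model containing $A$, no prefix of $u$ can use justification 1. Following pointers from the first row therefore leads to a row holding $u$, which has no valid justification. So there is no such model.

For a no-instance, let $|X|\le\ell$, and call $p$ *alive* if $\Gamma(p)\subseteq X$. Any $2\ell+1$ strings have more than ℓ neighbors, so at most $2\ell$ strings are alive. Put in the table the empty string and both children of every alive string shorter than $k$, repeating rows to fill it. Strings that are not alive use justification 1. Alive strings use justification 2 or 3. This gives the required model. □

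In Parts 2 and 3, the reduction uses the oracle to check that the returned $W$ is a weakening, and checks directly that it obeys the stated restriction. It rejects if either check fails. It then suffices to accept yes-instances with constant probability and no-instances with probability $o(1)$.

**Part 2.** Apply Lemma 4 with $\alpha=1/2$. Obtain $\Sigma'_\varphi$ from $\Sigma_\varphi$ by negating all variables outside $I$. With one further variable $z$, put

$$\Sigma=\{\gamma\vee z:\gamma\in\Sigma_\varphi\}\ \cup\ \{\gamma\vee\neg z:\gamma\in\Sigma'_\varphi\}.$$

The query is $X\to\bot$, where $X\subseteq I$ omits each variable independently with probability $p$. Here $p$ is a power of two between $1/(20\sqrt\ell)$ and $1/(10\sqrt\ell)$. The reduction accepts if $W$ entails one fresh query.

For a yes-instance, the single implicate $A\to\bot$ entails the query with probability at least $0.9$. Hence $1-\mathrm D[S]\le0.1$ for every strengthening $S$, and (2) forces $\mathrm D[W]\ge0.3$.

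For a no-instance, each $Y\subseteq I$ with $|Y|\le\ell$ extends to two models of Σ that are complementary outside $I$. Their intersection is $Y$, so $Y\models W$.

Now suppose $W\models X\to\bot$. As $W$ has no private variables, $X$ falsifies one of its clauses, say $Y\to y$. Then $Y\subseteq X$, and the assignment $Y$ falsifies the same clause, so $|Y|>\ell$. A union bound over the clauses of $W$ gives

$$\mathrm D[W]\le\|W\|(1-p)^\ell\le\|W\|e^{-\sqrt\ell/20}=o(1).\qquad\square$$

**Part 3.** We may assume that η is rational. Apply Lemma 4 with $\alpha=\eta/6$, and set

$$L=\lceil\ell^{1+3\alpha}\rceil,\qquad \kappa=\lceil11N/\ell\rceil,\qquad s=\lceil2\ell^\alpha\rceil,\qquad T=\lfloor K/s\rfloor/(4\epsilon).$$

Add variables $y_{i,c}$ for $i\in[N]$ and $c\in[\kappa]$. For $f:[N]\to[\kappa]$, let $Y_f=\{y_{i,f(i)}:i\in[N]\}$.

Add also $\lceil\log_2T\rceil$ pairs of selector variables. For $t\in[T]$, let $E_t$ contain one variable from each pair, according to the bits of $t-1$. For large ℓ there are at most $L$ variables in all, and we pad to exactly $L$.

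Choose $f_1,\dots,f_T:[N]\to[\kappa]$ uniformly and independently, and put

$$\Sigma=\Sigma_\varphi\cup\{E_t\cup\{y_{i,f_t(i)}\}\to x_i:\ t\in[T],\ i\in[N]\}.$$

Write $\sigma_{t,f}$ for the clause $E_t\cup Y_f\to\bot$. The query is $\sigma_{t,f_t}$, with $t$ uniform. The reduction accepts if $W$ entails at least half of these $T$ queries.

*Yes-instances.* Query $t$ follows from the implicate $E_t\cup\{y_{i,f_t(i)}:x_i\in A\}\to\bot$, which has size at most $s$. So any $\lfloor K/s\rfloor=4\epsilon T$ of the queries are entailed by a single weakening of size at most $K$.

If $W$ missed more than half of the queries, some such $U$ would make the probability in (3) at least $\min(4\epsilon,1/2)>\epsilon$. So (3) forces acceptance. When $b=0$, one $U$ entails all the queries and no strengthening answers any. Then (2) forces $\mathrm D[W]\ge3/4$.

*No-instances.* Fix a Horn theory $W$ before the $f_t$ are drawn. Let $F_t=\{f:W\models\sigma_{t,f}\}$. Let $F'_t$ consist of those members of $F_t$ that agree with every member of $F_t$ in more than ℓ places.

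Two independent uniform functions agree in more than ℓ places with probability at most

$$\binom N\ell\kappa^{-\ell}\le\Big(\frac{eN}{\ell\kappa}\Big)^\ell\le4^{-\ell}.$$

Any two members of $F'_t$ do agree in that many places. Hence $\Pr[f_t\in F'_t]\le2^{-\ell}$.

Suppose that $f$ agrees with $f_t$ in at most ℓ places. By Lemma 4, $\Sigma_\varphi$ has a model $M$ with $M\cap I=\{x_i:f(i)=f_t(i)\}$. Then $M\cup E_t\cup Y_f$ satisfies Σ and falsifies $\sigma_{t,f}$. So, if $W$ is a weakening, $f\notin F_t$. Consequently, if $W$ is a weakening and entails query $t$, then $f_t\in F'_t$.

The events $f_t\in F'_t$ are independent. So $W$ is a weakening that entails at least half of the queries with probability at most $2^T2^{-\ell T/2}$.

Up to renaming private variables, there are $2^{O(T\ell^{1-\alpha}\log\ell)}=2^{o(T\ell)}$ theories of size at most $T\ell^{1-\alpha}$. With probability $1-o(1)$, none of them leads to acceptance. Finally, for large ℓ,

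$$\frac{KL^{1-\eta}}{\epsilon}\le\frac{2K\ell^{1-3\alpha}}{\epsilon}\le\frac{K\ell^{1-2\alpha}}{24\epsilon}\le T\ell^{1-\alpha}.$$

So these theories include every output of permitted size. □

## C Proofs for the Extensions

**Proof of Proposition 3.** Use the thresholds $\rho_i=2^{-i}$, and redefine

$$\mathrm{New}_j(U)=\{\sigma:U\models\sigma,\ W_j\not\models\sigma\}.$$

Adding $V_i$ gains at least $\Delta_j(V_i)=P(\mathrm{New}_j(V_i))$, so Part 1 and (6) hold as before.

In the proof of (7), Lemma 3 is no longer needed. If $q(\sigma)\ge2^{-i}$, each clause of σ is entailed with μ-probability at least $\rho_i$, and Lemma 2 gives $V_i\models\sigma$ directly. With the new definition, (7) implies (3). It also gives $\mathrm D[U]\le\mathrm D[W_m]+\epsilon/2$, which with (5) yields (2).

By Lemma 2 and (6), the size is $O((K+L\log^2r)rh/\epsilon)=\tilde O(KL/\epsilon)$. □

The remaining two proofs use weight doubling, as in [Lit88]. All candidates start with weight 1, and a weight set to zero by Vote stays zero. The total weight stays positive, because the empty theory is a weakening.

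**Proof of Proposition 4.** Call Vote at the start and after each miss, with the single threshold $\epsilon/(L+1)$, with $Z=2^{B+T}$, and with $\delta'=\delta/(T+1)$. Use its output $V$ as the current weakening. With probability at least $1-\delta$, all calls satisfy Lemma 2.

The oracle detects misses. When $V$ misses σ, find $X\models V$ that falsifies σ. Before the next call, double the weight of every candidate that $X$ fails. By Lemma 3, this multiplies the total weight by at most $1+\epsilon$.

Suppose there are $k$ misses. An optimal fixed weakening entails at least $k-\mathrm{OPT}$ of the missed queries, and its weight is doubled on each of them. Hence

$$2^{k-\mathrm{OPT}}\le2^B(1+\epsilon)^k.$$

For $\epsilon\le1/4$ we have $1/(1-\log_2(1+\epsilon))\le1+3\epsilon$, and the bound follows. □

**Proof of Proposition 5.** The models of $w_s$ are the intersections of nonempty families of models of Σ (see [KKS95]).

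Call Vote with the single threshold $1/2$, with $Z=2^{4B}$, and with $\delta'=\delta/(3B+1)$, obtaining $V$. Ask the oracle for $y\in\mathcal X\cup\{\bot\}$ and an assignment $X\not\models\Sigma$ that is maximal among the models of $V$ omitting $y$. Maximality is checkable in polynomial time, since it says that $V\models X\cup\{x\}\to y$ for all $x\in\mathcal X\setminus X$.

Suppose there is no such pair. Every model of $V$ is an intersection of maximal models of this kind, one for each $y$ that it omits, and all of these satisfy Σ. So every model of $V$ satisfies $w_s$. The converse holds because $V$ is a Horn weakening. We return $V$.

Otherwise $V\not\models X\to y$. On the other hand, $\Sigma\models X\to y$: a countermodel would satisfy $V$, contain $X$ and omit $y$, so it would equal $X$, which is not a model of Σ. Double the weight of every candidate that entails $X\to y$, and repeat, for at most $3B+1$ calls in all.

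With probability at least $1-\delta$, all calls satisfy Lemma 2. Each doubling then multiplies the total weight by less than $3/2$, while it doubles the weight of the candidate equivalent to $w_s$. After $k$ doublings we have $2^k\le2^B(3/2)^k$, so $k<3B$. The process therefore returns, and its output has size $O(rK+Lr\log^2r)=\tilde O(KL)$. □
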